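# Dynamic Rank-Maximal Matchings in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matchings in a graph whose edges carry positive integer ranks. A matching is *rank-maximal* if its numbers of edges of rank 1, rank 2, and so on form a lexicographically largest sequence. Let $n$ and $m$ count the vertices and edges, and let $r$ be the largest rank used by such a matching. For bipartite graphs, Nimbhorkar and Rameshwar update a rank-maximal matching in $O(r(m+n))$ time when a vertex or edge is added or deleted. Ghosal, Kunysz and Paluch obtain $O(m+\min(rn,n^2))$.

We give a deterministic algorithm with worst-case update time $O(m+r+n\log r)$ that works in **all graphs**, bipartite or not. Here $r$ is the larger of its values before and after the update, and a new vertex lists its edges in order of rank. If no rank is skipped, the time is $O(m+n\log n)$ however many ranks there are.

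## 1 Introduction

We study matchings under ranked preferences. The input is a graph $G=(V,E)$ in which each edge $e$ has a positive integer rank $\rho(e)$, smaller ranks being better. The *signature* of a matching lists its number of edges of each rank. A matching is *rank-maximal* if its signature is lexicographically largest.

When $G$ is bipartite, this models applicants who rank posts. Irving et al. [11] solve that case in $O(\min(n+r,r\sqrt n)\,m)$ time. General graphs arise when the members of a single population are paired with each other and each possible pair has a rank, as in the allocation of shared rooms. Abraham, Levavi, Manlove and O'Malley [1] extended the algorithm of [11] to this setting. In both settings participants come and go, and one would like to repair the matching instead of computing it again.

**Related work:** Nimbhorkar and Rameshwar [13] handle additions and deletions of vertices and edges in $O(r(m+n))$ time, by repairing each stage of the algorithm of [11]. Ghosal, Kunysz and Paluch [10] grow one region around a new vertex through all the stages and obtain $O(m+\min(rn,n^2))$ time. Both algorithms are for bipartite graphs.

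For general graphs we know of no earlier dynamic algorithm designed for this problem. One can rerun the algorithm of [1], which solves a maximum matching problem for each rank. One can also encode ranks as weights and reoptimize with Edmonds's weighted search [2,5]. Gabow [8] implements that search with $O(m+n\log n)$ arithmetic operations. However, the numbers then have a digit for every rank, so an operation does not take constant time.

### 1.1 Our Contribution

We work on a word RAM and assume that a new vertex presents its edges in order of rank, as in a preference list.

**Theorem 1.** *A rank-maximal matching of an arbitrary graph can be maintained deterministically, under additions and deletions of vertices and edges, in worst-case time*
$$O(m+r+n\log r)$$
*per update. Here $n$ and $m$ bound the numbers of vertices and edges, and $r\ge2$ bounds the ranks used by a rank-maximal matching, just before and just after the update. The space obeys the same bound. Preprocessing a given graph takes $O(n(m+r+n\log r))$ time.*

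Theorem 1 removes bipartiteness from the main theorem of [13], and its bound is never larger than $O(r(m+n))$. If no rank is skipped then $r\le m$, and the bound becomes $O(m+n\log r)$. It thus replaces the term $\min(rn,n^2)$ of [10] by $n\log r$. For example, when $m$ and $r$ are both $\Theta(n)$, the time drops from $O(n^2)$ to $O(n\log n)$. In general graphs it matches the cost that [8] achieves with unit-cost arithmetic.

The theorem also applies to vertex capacities, which Paluch [14] studied in the static bipartite setting. A *$b$-matching* is a set of edges with at most $b(v)$ of them at each vertex $v$.

**Corollary 1.** *Fix a vertex set, and for each vertex $v$ fix a bound $\Delta(v)\ge1$ on its degree and capacity. Let $D=\sum_v\Delta(v)$. After polynomial preprocessing in $D$ and $r$, a rank-maximal $b$-matching can be maintained in $O(r+D\log r)$ worst-case time per edge addition, edge deletion, or change of one capacity by one.*

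We use several known ideas. Our certificates are Edmonds's dual solutions [5], written one rank at a time. They encode the vertex classes of [11] and the contractions of [1]. The view of dual variables as differences of optimal values is developed in [7]. Growing a single region through all ranks is the approach of [10]. Lemma 1 and the reduction of edge updates to vertex updates appear in [13] for bipartite graphs.

The new ingredients are a repair of the certificate by two sweeps over the ranks, in which the search never expands a blossom, and a proof that all $nr$ labels fit in $O(r+n\log r)$ space.

### 1.2 Organization of the paper

Section 2 introduces certificates. Section 3 explains how they are stored and outlines an update. Section 4 gives the algorithm and proves it correct, and Section 5 lists open questions. The Appendix contains the implementation of the two sweeps and the proof of Corollary 1.

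## 2 Preliminaries

Let $G_{\le i}$ be the spanning subgraph formed by the edges of rank at most $i$. Until Section 4.4 we fix $r$ and set aside all edges of larger rank.

**Words.** A *word* is a vector of length $r$, and its positions are called *levels*. Words are added coordinatewise and ordered lexicographically by $\succeq$. "Through $i$" means "at levels $1,\dots,i$". A sum of words $\succeq0$ vanishes through $i$ if and only if every summand does.

Put $w_i(e)=1$ if $\rho(e)\le i$, and $w_i(e)=0$ otherwise. A matching $M$ is rank-maximal exactly when it maximizes $w(M)=\sum_{e\in M}w(e)$. Call the maximum $\mathrm{opt}(G)$, and let
$$f(v)=\mathrm{opt}(G)-\mathrm{opt}(G-v).$$

**Lemma 1.** *For every vertex $v$, $f(v)\in\{0,1\}^r$.*

*Proof.* Take rank-maximal matchings of $G$ and $G-v$. Their parts $M$ and $N$ of rank at most $i$ are rank-maximal in $G_{\le i}$ and $G_{\le i}-v$. A component of $M\oplus N$ that avoids $v$ can be switched in either matching, so it has equally many edges from both. A component containing $v$ is a path that starts at $v$ with an edge of $M$. Hence $f_i(v)=|M|-|N|\in\{0,1\}$. ∎

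**Edmonds's search [4].** Given a matching, this search grows alternating trees of *outer* and *inner* nodes from uncovered roots, which are outer.

- An edge from an outer node to an unreached matched node makes that node inner and its partner outer.
- An edge between two outer nodes of one tree closes an odd cycle, which is contracted to an outer node.
- An edge between outer nodes of different trees gives an augmenting path.

Edges may be supplied in any order. With the set-union structure of [9], a whole search takes $O(m+n)$ time.

**Certificates.** Suppose each vertex $v$ has a word $c(v)\in\{0,\frac12,1\}^r$ of *labels*. For an edge $e=uv$ put $d(e)=c(u)+c(v)-w(e)$. We define three levels, each equal to $r+1$ if it does not exist:

- $t(v)$ is the first level at which $c(v)$ is nonzero;
- $\tau(v)$ is the first level at which $c(v)$ is $\frac12$;
- $\lambda(e)$ is the first level at which $d(e)$ is nonzero.

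Let $\Pi_0,\dots,\Pi_r$ be partitions of $V$, where $\Pi_0$ consists of singletons. The classes of $\Pi_i$ are the *$i$-nodes*. We use two multigraphs, with loops discarded:

- $H_i$ has the $(i-1)$-nodes and the edges with $\rho(e)\le i\le\lambda(e)$;
- $K_i$ has the $i$-nodes and the edges with $\rho(e)\le i<\lambda(e)$.

**Definition 1.** The pair $(c,\Pi)$ is a *certificate* if the following hold at every level $i$.

- **(C0)** If $c_i(v)=\frac12$, then $c_j(v)=\frac12$ for all $j>i$.
- **(C1)** The label $c_i$ is constant on each $i$-node. It is $0$ on each $i$-node that is not an $(i-1)$-node.
- **(C2)** If $\lambda(e)=i$ and $d_i(e)<0$, then both ends of $e$ lie in one $i$-node.
- **(C3)** The partition $\Pi_i$ arises from $\Pi_{i-1}$ by repeatedly contracting odd cycles of $H_i$.

The labels $0,1,\frac12$ play the roles of "even", "odd" and "unreachable" in [11]. A node labelled $\frac12$ is *frozen*, and it is never merged again. An edge of $K_i$ joins either two frozen nodes with the same $\tau$, or a node labelled $0$ and a node labelled $1$. In particular, **the unfrozen part of $K_i$ is bipartite**.

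A *blossom* is a node with more than one vertex. For a blossom $B$, put $z_i(B)=1-2c_i(B)$ if $B$ is an $i$-node, and $z_i(B)=0$ otherwise. The *slack* of an edge is $\mathrm{sl}_i(e)=d_i(e)$ if its ends lie in different $i$-nodes, and $\mathrm{sl}_i(e)=1-w_i(e)$ otherwise.

By (C1), the first nonzero entry of $z(B)$ is a $1$, at the level where $B$ is formed. By (C2), $\mathrm{sl}(e)\succeq0$. The edges of the cycles in (C3) have slack $0$.

The *value* of the certificate is the word given by
$$\mathrm{val}_i=\sum_{X\in\Pi_i}\Big(c_i(X)+\frac{|X|-1}2\Big).$$
Equivalently, $\mathrm{val}=\sum_vc(v)+\sum_Bz(B)(|B|-1)/2$. Every edge satisfies $w(uv)=c(u)+c(v)+\sum_{B\ni u,v}z(B)-\mathrm{sl}(uv)$. Summing over a matching $N$, with $N[B]$ denoting its edges inside $B$, gives
$$\mathrm{val}-w(N)=\sum_{e\in N}\mathrm{sl}(e)+\sum_{v\text{ free in }N}c(v)+\sum_Bz(B)\Big(\frac{|B|-1}2-|N[B]|\Big).\tag{1}$$
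Every term on the right is $\succeq0$, so $\mathrm{val}\succeq\mathrm{opt}(G)$.

Call $N$ *$i$-tight* if all these terms vanish through $i$. Call it *$i$-tight except at $v$* if $v$ is free and all terms other than $c(v)$ vanish through $i$. An $i$-node is *optional* if it contains a vertex $v$ with $t(v)>i$.

**Lemma 2.**

*(a) If $N$ is $i$-tight, then each $i$-node has exactly one vertex, its base, that is not matched inside it. The edges of $N$ between $i$-nodes have $\lambda>i$. Those of rank at most $i$ form a matching $N^i$ of $K_i$. The base of any node not covered by $N^i$ has $t>i$.*

*(b) A matching of $K_i$ that covers all non-optional nodes extends, in $O(n)$ time, to an $i$-tight matching.*

*(c) Some matching is $i$-tight except at $v$ if and only if some matching of $K_i$ misses the node of $v$ and covers all other non-optional nodes.*

*Proof.* (a) The third sum in (1) gives the bases, and the first gives $\lambda>i$. The base of an uncovered node is either free, or an end of an edge with $\rho>i$ and $\lambda>i$. In both cases its labels vanish through $i$.

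(b) Choose one vertex in each $i$-node: the end of its matching edge if it has one, and otherwise a vertex with $t>i$. Now undo the contractions. In each odd cycle, one member contains the chosen vertex. Pair the other members along the cycle, and let the ends of these edges be their chosen vertices. The resulting matching fills every blossom formed through $i$ with edges of slack $0$, so it is $i$-tight. Climbing once from each chosen vertex locates it in all the cycles for which it is chosen, so the time is $O(n)$.

(c) The same two arguments apply, with $v$ as the base, or chosen vertex, of its node. ∎

**Definition 2.** A certificate is *optimal* if $\mathrm{val}=\mathrm{opt}(G)$. In an optimal certificate, a vertex $v$ is *good at level $i$* if $c(v)$ and $f(v)$ agree through $i$. An optimal certificate is *canonical* if every $v$ is good at level $\tau(v)-1$.

By (1), every rank-maximal matching is $r$-tight for every optimal certificate.

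**Lemma 3.** *Fix an optimal certificate, a rank-maximal matching $M$ and a level $i$.*

*(a) We have $f(v)\succeq c(v)$. A vertex in the $i$-node $X$ is good at level $i$ if and only if $M^i$ does not cover $X$, or $K_i$ has an alternating path that starts at $X$ with an edge of $M^i$ and ends in one of two ways: at an uncovered node, or with an edge of $M^i$ at an optional node.*

*(b) The vertices good at level $i$ form the least set $\Gamma$ with the following properties.*

- **(G1)** *$\Gamma$ contains the free vertices of $M$.*
- **(G2)** *$\Gamma$ is a union of $i$-nodes.*
- **(G3)** *Call $x$* hit *if $t(x)>i$, or if an edge with $\lambda>i$ joins $x$ to $\Gamma$. If $x$ is hit and an edge of $M$ leaves the $i$-node of $x$, then the far end of that edge is in $\Gamma$.*

*Proof.* (a) The word $f(v)$ is the minimum of (1) over the matchings that leave $v$ free. Hence $f(v)\succeq c(v)$, with agreement through $i$ exactly when some matching is $i$-tight except at $v$. Now use Lemma 2(c). If $X$ is covered, the symmetric difference of $M^i$ with a matching as in that lemma contains the stated path. Conversely, switching along the path yields such a matching.

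(b) By (a), the good vertices satisfy (G1) and (G2). For (G3), let $Y$ be the node of $x$ and let $X$ be the node at the far end. If the $M$-edge has rank above $i$, or if $Y$ is optional, then $X$ is good by (a).

Otherwise $x$ is hit through an edge $e=ux$ with $u$ good. Since $t(x)\le i<\lambda(e)$, we have $\rho(e)\le i$. By Lemma 1, $u$ is unfrozen, so $e$ lies in the bipartite part of $K_i$. If $e$ is the $M$-edge itself, then $X$ is good. If not, put $X,Y$ in front of the path for the node of $u$, which may be trivial. This gives an alternating walk in a bipartite graph, and the walk contains a path as in (a).

Conversely, let $\Gamma$ satisfy the three rules. The base of an uncovered node is free, or is matched by an edge of rank above $i$ to a vertex with $t>i$. So uncovered nodes lie in $\Gamma$. Induction on the length of the path in (a), using (G3), places every other good node in $\Gamma$. ∎

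## 3 Preprocessing and overview

### 3.1 Preprocessing

We store the edges sorted by rank, a rank-maximal matching, and a canonical certificate. Lemma 9 below builds the last two for the initial graph. The partitions and their odd cycles are kept as a forest of size $O(n)$.

The labels are kept in a *table*, using the naming technique of Karp, Miller and Rosenberg [12]. Pad all words with zeros to the next power of two, and consider the binary tree of dyadic intervals of levels. Each interval has a list of *entries*, which represent subwords on that interval. An entry for a single level is a symbol. Any other entry is a pair of pointers to entries for the two halves. The table supports the following operations.

- Adding an explicitly given word takes $O(r)$ time. We always include the three constant words.
- Adding the complements $1-x$ of all stored words doubles the size.
- *Splicing* a prefix of one stored word with the remaining positions of another takes $O(\log r)$ time and new entries.
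- *Cleaning* takes time linear in the size. It discards unused entries from the top down. It then bucket-sorts the pairs from the bottom up, which merges duplicates and sorts every list lexicographically.

The next lemma shows that the table does not grow over a sequence of updates.

**Lemma 4.** *The cleaned table of a canonical certificate has $O(r+n\log r)$ entries.*

*Proof.* Let $I=[a,b]$ be a dyadic interval with its padding removed. All vertices of an $(a-1)$-node have the same subword on $I$. Call an $(a-1)$-node *special* if it is not a $b$-node, or if it contains a vertex $v$ with $t(v)\in I$ or $\tau(v)\in I$. We claim that every subword on $I$ is constant, or is the subword of a special node, or is the complement of one.

Let $X$ be a non-special node. If $\tau<a$ on $X$, its subword is constant. Otherwise $\tau>b$ on $X$, so $X$ is good at level $b$. By Lemmas 2(a) and 3(a), a path in $K_b$, possibly trivial, leads from $X$ to an optional node.

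Follow this path. Suppose we are at a non-special node $Y$ whose subword equals that of $X$ or its complement. If $Y$ is optional, its subword is zero and we are done. Otherwise let $e=uv$ be the next edge, with $u\in Y$. Since $Y$ is neither special nor optional, $t(u)<a$. Since $\lambda(e)>b$, this forces $\rho(e)<a$. So $u$ and $v$ have complementary subwords on $I$. The $(a-1)$-node of $v$ is either special, and we are done, or it is the next node of the path. This proves the claim.

Now sum over the intervals of one depth. Each $t(v)$ and each $\tau(v)$ lies in at most one of them. Each of the fewer than $2n$ singletons and blossoms stops being a node in at most one of them. So these intervals have $O(n)$ nonconstant subwords in total. There are $O(\log r)$ depths and $O(r)$ intervals. ∎

If $e=uq$ and $t(q)\ge\rho(e)$, the *offer* of $e$ to $u$ is the word $o(e)=w(e)-c(q)\in\{0,\frac12,1\}^r$.

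**Lemma 5.** *Given a table of size $O(r+n\log r)$, in $O(m+r+n\log r)$ time we can compute all values $t,\tau,\lambda$ and sort all offers. Afterwards, the first level at which two offers differ can be found in $O(1)$ time.*

*Proof.* The values $t$ and $\tau$ are computed bottom-up. For a word $x$ with first nonzero level $t(x)$, let $\hat x$ be zero before $t(x)$ and equal to $1-x$ from there on. This is one splice. Give $x$ the key $(t(x),\hat x)$. Larger words have smaller keys. Two words $x,y$ first differ at $\min(t(x),t(y))$ if $t(x)\ne t(y)$, and otherwise where $\hat x$ and $\hat y$ first differ.

If $t(q)>\rho(e)$, the offer has key $(\rho(e),c(q))$. If $t(q)=\rho(e)$, the offer equals $\widehat{c(q)}$. Thus the keys of all offers and all words $c(v)$ involve only $3n$ words, obtained by applying the hat zero, one or two times.

Add these words and clean the table, which sorts them. Find the first difference of each consecutive pair by a descent in $O(\log r)$ time. A range-minimum structure [3] then answers the query for any pair in $O(1)$ time. The offers are bucket-sorted by key.

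Finally, $\lambda(uq)=\min(t(u),t(q))$ if $t(q)<\rho(uq)$. Otherwise $\lambda(uq)$ is the first level at which $c(u)$ differs from the offer. ∎

### 3.2 An overview of the algorithm

The basic operation is the addition of a vertex $s$. A forward sweep over the levels grows one alternating tree from $s$. A vertex can join the tree only at the level where it used to become frozen. From then on its labels copy or complement those of $s$. The sweep yields an optimal certificate, from which we obtain the new matching.

This certificate need not be canonical. A backward sweep finds how long each vertex is good, and we freeze vertices accordingly. Deletions and edge updates reduce to additions. A last step adjusts $r$.

## 4 The Algorithm

### 4.1 Addition of a vertex

Let $G'=G+s$. Let $(c,\Pi)$ be a canonical certificate of $G$, and let $M$ be a rank-maximal matching of $G$. Primes refer to the certificate under construction. Unprimed symbols refer to the old one, and we put $\tau(s)=0$.

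Let $U_i$ be the set of old $(i-1)$-nodes with $\tau=i$. These are also $i$-nodes, and they are not optional. So $M^i$ matches them among themselves.

**Description of the vertex-addition algorithm:**

**Step 1 (forward sweep).** Keep an alternating tree $T$ with respect to $M$, initially the single outer node $\{s\}$. Vertices outside $T$ keep their old labels and nodes. At the start of level $i$ the graph $H'_i$ is already determined. An edge $uq$ of $H'_i$ is *pending* if $u$ is in $T$ and $q$ is not. For $i=1,\dots,r$ there are two cases.

- **Case 1: some pending edge $uq$ has $c_i(q)=0$.** Set $\sigma_i=1$ and leave $T$ as it is.
- **Case 2: there is no such edge.** Set $\sigma_i=0$. Continue Edmonds's search from $T$, as far as it goes, in the subgraph of $H'_i$ induced by $T$ and $U_i$. No augmenting path arises, because $U_i$ is perfectly matched.

In both cases, the nodes of $T$ become $i$-nodes. Outer nodes get the label $\sigma_i$ and inner nodes get $1-\sigma_i$.

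An edge of $H'_i$ that now joins an outer node to an inner node has $d'_i=0$, so it belongs to $K'_i$ and $H'_{i+1}$. In particular, the tree edges remain available at the next level.

**Step 2 (matching).** Compute a rank-maximal matching $M'$ of $G'$ as in Lemma 7.

**Step 3 (backward sweep).** Find the good vertices of $(c',\Pi')$ at every level. Let $R_i$ be the union of those $i$-nodes that are good at level $i$ and whose leaving $M'$-edge, if there is one, ends at a vertex good at level $i$. Let $R_0$ be the whole vertex set. For each $j$, give every $(j-1)$-node in $R_{j-1}\setminus R_j$ the label $\frac12$ from level $j$ on, and keep it as a node at all those levels. Inside $R_i$, keep the labels and nodes of level $i$.

**Analysis of the vertex-addition algorithm:**

A vertex can join $T$ only at level $\tau(v)$. Hence all new labels of vertices in $T$ are integers.

**Lemma 6.** *Step 1 produces a certificate, and $\mathrm{val}'=\mathrm{val}+\sigma$.*

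*Proof.* We first show:

> $(*)$ Suppose that at the end of level $i$ an edge $e=uq$ has $u\in T$, $q\notin T$ and $\lambda'(e)>i$. Then $u$ is outer and $\tau(q)>i$.

The labels of $u$ are integers, so those of $q$ are integers through $i$. Suppose $u$ is inner, and let $j=\tau(u)$. Outer vertices never become inner, so $c'_j(u)=1$. Then $d'_j(e)=0$ forces $w_j(e)=1$ and $c_j(q)=0$. In the old certificate this gives $\lambda(e)=j$ and $d_j(e)=-\frac12$, with differently labelled ends. That contradicts (C1) and (C2), and proves $(*)$.

Conditions (C0) and (C1) hold by construction, since new blossoms are outer and arise only when $\sigma_i=0$. The new cycles lie in $H'_i$. So do the old cycles of level $i$, because their vertices have $\tau>i$ and so have unchanged labels through $i$. This gives (C3).

Suppose $e=uq$ violates (C2) at level $i$. Then $e$ lies in $H'_i$, its ends are in different new $i$-nodes, and $c'_i(u)+c'_i(q)<1$. At least one end, say $u$, is in $T$ at the end of the level, as otherwise the old certificate would violate (C2).

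*Suppose $\sigma_i=1$.* Then $u$ is inner. By $(*)$ at level $i-1$, the vertex $q$ is in $T$, so it is inner too. Both had label $1$ at the last level $j<i$ with $\sigma_j=0$. Hence $d'_j(e)>0$, contrary to $\lambda'(e)=i$.

*Suppose $\sigma_i=0$.* Then $u$ is outer and $q$ is not inner. The search ran to completion, so $q$ is neither in $T$ nor in a node of $U_i$. Also $\tau(q)\ge i$ by integrality. Hence $c_i(q)=0$. If $u$ was in $T$ before this level, Case 1 would have applied. Otherwise $\tau(u)=i$, and the old certificate has $\lambda(e)=i$ and $d_i(e)=-\frac12$, with differently labelled ends. This is again impossible.

For the value, let $T$ have $k$ inner nodes, $k+1$ outer nodes and $p+1$ vertices after level $i$. Its $p$ old vertices were frozen and contributed $p/2$ to $\mathrm{val}_i$. Now $T$ contributes
$$\frac{(p+1)-(2k+1)}2+k+\sigma_i=\frac p2+\sigma_i.\qquad∎$$

**Lemma 7.** *The certificate $(c',\Pi')$ is optimal. Given $\lambda'$ and $t'$, a rank-maximal matching of $G'$ can be found in $O(m+n)$ time.*

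*Proof.* We show by induction that $\mathrm{val}'$ and $\mathrm{opt}(G')$ agree through $i$.

If $\sigma_i=0$, then (1) and the induction hypothesis give $\mathrm{opt}_i(G')\le\mathrm{val}'_i=\mathrm{opt}_i(G)$. Lemma 1 gives the reverse inequality.

If $\sigma_i=1$, take a pending edge $e=uq$ with $c_i(q)=0$. By $(*)$, $u$ is outer, so $e\in K'_i$. The old certificate is canonical, so $q$ is good at level $i$. By Lemma 2(c), some matching of $K_i$ misses the node of $q$ and covers all other non-optional nodes. Combine the following:

- the part of that matching on the unfrozen nodes of $K_i$, whose labels through $i$ are unchanged;
- the edges of $M^i$ on the frozen nodes outside $T$;
- the matching edges of $T$, switched along the tree path from the root to the node of $u$;
- the edge $e$.

This is a matching of $K'_i$ covering all non-optional nodes. Lemma 2(b) gives an $i$-tight matching, which completes the induction.

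The edges of $M$ between new $r$-nodes form a matching of $K'_r$. It covers all non-optional nodes, except possibly the root of $T$. If the root is optional, apply Lemma 2(b).

Otherwise, optimality and Lemma 2(a) give a matching of $K'_r$ covering all non-optional nodes. The symmetric difference of the two matchings contains an alternating path from the root. This path ends at an uncovered node, or ends with an edge of $M$ at an optional node. The root lies in the bipartite part of $K'_r$, so breadth-first search finds such a path. Switch along it and apply Lemma 2(b). ∎

**Lemma 8.** *Applied to any optimal certificate and rank-maximal matching, Step 3 produces a canonical certificate.*

*Proof.* Drop the primes, and mark the output with stars.

First, $R_i\subseteq R_{i-1}$. Indeed, let $X$ be an $(i-1)$-node inside an $i$-node $Y\subseteq R_i$. An $M$-edge leaving $X$ either stays in $Y$ or leaves $Y$. In both cases it ends at a vertex good at level $i$, hence at level $i-1$. So Step 3 is well defined.

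By Lemma 1, vertices of $R_i$ have integer labels through $i$. Thus $\tau^*(v)$ is the first $j$ with $v\notin R_j$. Conditions (C0), (C1) and (C3) are inherited, since the blossoms formed at level $i$ that survive lie in $R_i$.

For (C2), let $e=ux$ with $j=\tau^*(x)\le\tau^*(u)$. If $j=r+1$ or $\lambda(e)<j$, nothing relevant to $e$ changes. Otherwise $d^*(e)$ vanishes before $j$. If also $\tau^*(u)=j$, all remaining entries are $1-w_i(e)\ge0$. If $\tau^*(u)>j$, then
$$d^*_j(e)=c_j(u)+\tfrac12-w_j(e).$$
This is positive unless $c_j(u)=0$ and $\rho(e)\le j$. We exclude that case.

Since $u\in R_j$ and $x\notin R_j$, the ends lie in different $j$-nodes. So (C2) gives $c_j(x)=1$ and $\lambda(e)>j$. The vertex $x$ is good at level $j-1$, and $f(x)\succeq c(x)$ and $f_j(x)\le1$. Hence $x$ is good at level $j$. Moreover $x$ is hit through $e$. By (G3), an $M$-edge leaving its $j$-node ends at a good vertex. Thus $x\in R_j$, a contradiction.

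It remains to compare values. A node not covered by $M^i$ is good. If an $M$-edge leaves it, the node at the far end is also uncovered, hence good. So uncovered nodes lie in $R_i$. Of two nodes paired by $M^i$, both or neither lie in $R_i$. The $i$-nodes outside $R_i$ therefore form pairs whose labels sum to $1$. They contribute $|V\setminus R_i|/2$ to $\mathrm{val}_i$, exactly as they do after freezing.

Hence the output is optimal. It is canonical because the vertices of $R_i$ are good at level $i$. ∎

**Theorem 2.** *For fixed $r$, the algorithm updates the rank-maximal matching and the canonical certificate after the addition of a vertex in $O(m+r+n\log r)$ time.*

*Proof.* Correctness follows from Lemmas 6–8. Lemmas 10 and 11 in the Appendix carry out the two sweeps within the bound. We apply Lemma 5 before and after Step 1.

After Step 1, the word of a vertex of $T$ consists of an old prefix, then a stretch of $1-\sigma$, then a stretch of $\sigma$. Any of these may be empty. Step 3 needs one more splice per vertex. So $O(r+n\log r)$ entries are added, and cleaning restores the bound of Lemma 4. ∎

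### 4.2 Deletion of a vertex

Internally we increase all ranks by one, so that rank $1$ is unused. To delete $v$, first add a vertex $s$ with the single edge $sv$, of rank $1$. Then discard both $s$ and $v$.

**Theorem 3.** *For fixed $r$, this yields a rank-maximal matching and a canonical certificate of $G-v$ in $O(m+r+n\log r)$ time.*

*Proof.* Consider the canonical certificate of $G+s$ given by Theorem 2. Every rank-maximal matching contains $sv$, and no blossom is formed at level $1$. Hence $c_1(s)+c_1(v)=1$. Since $f_1(s)=f_1(v)=1$, neither label is $0$. So $s$ and $v$ are frozen singletons at every level.

Discarding them leaves a certificate whose value is smaller by $w(sv)$. We have $\mathrm{opt}(G+s)=\mathrm{opt}(G-v)+w(sv)$, and the same holds after removing any third vertex. So the remaining certificate is optimal, and the words $f$ of the remaining vertices are unchanged. ∎

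### 4.3 Addition and deletion of an edge

Following [13], we delete one end of the edge and add it again with its new set of edges. This takes one application each of Theorems 3 and 2.

### 4.4 Changing the largest rank

We now bring back the edges of rank above $r$.

**Lemma 9.** *Suppose we have a canonical certificate and a rank-maximal matching $M$ of $G_{\le r}$. Suppose rank-maximal matchings of $G$ have $|M|+k$ edges. Let $\bar r$ be the larger of $r$ and the largest rank they use. Then a rank-maximal matching of $G$ and a canonical certificate of $G_{\le\bar r}$ can be found in $O((k+1)(m+\bar r+n\log(\bar r+1)))$ time.*

*Proof.* We append levels, on which frozen nodes keep the label $\frac12$. Let $Z=\{v:c(v)=0\}$. An edge of rank above $r$ with an end outside $Z$ satisfies (C2) however the labels continue, so we ignore it.

Run Edmonds's search from all uncovered nodes in the unfrozen part of $K_r$, which is bipartite. A node labelled $0$ is good. Its path from Lemma 3(a) cannot end with a matching edge at an optional node, since that node would have label $1$. So the path ends at an uncovered node. The search therefore makes all nodes labelled $0$ outer and all nodes labelled $1$ inner. In particular, all of $Z$ is outer.

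Now supply the edges of rank above $r$ inside $Z$, in order of rank. Let $h$ be the first rank at which an augmenting path appears. For $r<i<h$, take the state of the search after all edges of rank at most $i$. It defines $\Pi_i$, with label $0$ on outer nodes and $1$ on inner nodes.

Every supplied edge, including those of $K_r$, has an end that is outer throughout. Its word $d$ vanishes until the first level at which the edge is present and both ends are outer. At that level the ends lie in one node. So (C0)–(C3) hold, and $M$ is $i$-tight. If no augmenting path ever appears, (1) shows that $M$ is rank-maximal in $G$. We then keep the original certificate and write no new levels.

Otherwise, augment $M^{h-1}$ to a maximum matching on the unfrozen part of $H_h$, using one search per augmentation. The final, unsuccessful search defines $\Pi_h$. Label its outer, inner and unreached nodes by $0$, $1$ and $\frac12$. An edge with an outer end has its other end inner or in the same node, so (C2) holds.

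The matching edges between $h$-nodes lie in $K_h$. Each uncovered $h$-node is outer and contains a free vertex of $M$, so it is optional. Lemma 2(b) gives an $h$-tight matching. The certificate is therefore optimal for $G_{\le h}$, and Step 3 makes it canonical. Repeat with $h$ in place of $r$.

There are $k$ augmentations in total, and at most $k+1$ repetitions. Each repetition appends at most three constant stretches to each word, at a cost of $O(\bar r+n\log(\bar r+1))$ in the table. ∎

*Proof of Theorem 1.* Between updates, the number $r$ of levels is the largest internal rank in the matching, or $1$ if the matching is empty. Let an update turn $G$ into $G'$. Merge any new edges into the sorted list. Apply the update to $G_{\le r}$ by Sections 4.1–4.3, and then apply Lemma 9.

An update consists of at most one vertex deletion followed by at most one vertex addition. Let $\mu$ be the size of the old matching. By Lemma 1, applied with all ranks, a rank-maximal matching of $G'$ has at most $\mu+1$ edges, and one of $G'_{\le r}$ has at least $\mu-1$. So $k\le2$.

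Finally, discard the levels above the largest rank now used. The first $i$ levels of a canonical certificate form a canonical certificate of $G_{\le i}$, so the invariant is restored. Lemma 4 gives the space bound.

For preprocessing, start with the single unused level, all labels $0$ and the empty matching. Then apply Lemma 9 with $k\le n/2$. ∎

## 5 Discussion

One update can force $\Omega(n)$ changes to the matching [13]. So for sparse graphs with no skipped ranks, Theorem 1 is within a factor $O(\log r)$ of the best possible bound for maintaining the matching explicitly. That factor comes only from the table of labels, and we do not know whether it can be removed in general graphs.

Our proofs rely on Lemma 1, which is what makes three labels sufficient. It would be interesting to obtain the same bound for objectives where that lemma fails, such as rank-maximality among the matchings of maximum cardinality.

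## Appendix A: Details of vertex-addition

**Lemma 10.** *Step 1 can be carried out in $O(m+r+n\log r)$ time.*

*Proof.* We describe a set that follows the old labels, then the handling of pending edges, and then the search.

**A set that follows the old labels.** As $i$ runs from $1$ to $r$, we maintain a set $Q$ of vertices. We can insert a vertex, test whether some $q\in Q$ has a given label $c_i(q)$, and extract all $q\in Q$ with a given label.

Let $I_0\supset I_1\supset\dots\supset I_\ell=\{i\}$ be the dyadic intervals containing $i$. We keep a forest. Each $q\in Q$ hangs below the entry of $c(q)$ for $I_0$. Each entry for $I_j$ that is in use hangs below the entry for its half $I_{j+1}$. The roots are the three symbols.

A test inspects one root. An insertion adds one path. An extraction traverses and erases one tree, at a cost of $O(\log r)$ per extracted vertex. When $i$ increases, we rebuild the layers of the changed intervals from the layer of the smallest unchanged interval. Each interval takes part in at most two rebuildings. By Lemma 4, the total cost is $O(r+n\log r)$, plus $O(\log r)$ per insertion.

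**Pending edges.** For each vertex $u$, let $L(u)$ list the edges $e=uq$ with $\tau(q)>\tau(u)$ and $t(q)\ge\rho(e)$, in decreasing order of offer. We use $L(u)$ only if $u$ is outer at the end of level $\tau(u)$. At that time, unless $u=s$, we delete from it the edges with $\lambda(e)<\tau(u)$. By $(*)$, every edge that is ever pending at $u$ is in the resulting list.

Later, an edge $uq$ leaves $L(u)$ exactly when it is pending at level $i=\tau(q)$ and $\sigma_i=0$. Any other edge of the list with $\lambda'(e)\le r$ has $q\notin T$ at the end of level $\lambda'(e)$. By (C2), $c'(u)$ exceeds its offer at that level.

It follows that, at the start of level $i$, the edges of $L(u)$ with $\lambda'\ge i$ form a prefix of the list. Call $u$ *live* if this prefix is nonempty. The pending edges at $u$ are the edges of the prefix with rank at most $i$. Within the prefix, the head has the largest symbol $o_i$. This symbol is $1-c_i(q)$ if $\rho(e)\le i$, and $0$ otherwise.

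When a list first comes into use, the prefix is the whole list. This is trivial for $s$. For other $u$ it holds because $c'(u)$ is $0$ at level $\tau(u)$, so it cannot exceed an offer there.

Consider a live vertex $u$ with head $e=uq$. While $\rho(e)$ exceeds the current level, $u$ *sleeps*: it is kept in a list of sleepers and in a bucket for level $\rho(e)$. From level $\rho(e)$ on it is *attached* to $q$, and $q$ is inserted in $Q$ if absent. Case 1 holds exactly when some $q\in Q$ has $c_i(q)=0$.

- In Case 1, extract the labels $\frac12$ and $1$. The vertices attached to the extracted ones, and all sleepers, stop being live for good. The others stay live.
- In Case 2, extract the label $\frac12$. For each $u$ attached to an extracted vertex, remove from $L(u)$ the edges whose offers agree with that of the head through $i$. These are exactly the pending edges from $u$ into $U_i$. The vertex $u$ stays live if and only if the next offer agrees with that of the old head through $i-1$. If so, it sleeps or is attached according to its new head. All other live vertices stay live.

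Each comparison takes $O(1)$ time by Lemma 5, so the work on the lists is $O(m+n+r)$.

A vertex extracted in Case 2 is never inserted again. So an insertion of $q$ is either its last, or is followed by an extraction in Case 1, which ends the life of at least one vertex. There are therefore $O(n)$ insertions.

**The search.** Let $j(e)=\max(\rho(e),\tau(u),\tau(q))$ for $e=uq$. In Case 2 at level $i$, we supply the edges of $H'_i$ within $T\cup U_i$ that have $j(e)=i$. They are of three kinds:

1. edges inside $U_i$ with $\rho(e)\le i\le\lambda(e)$;
2. pending edges into $U_i$;
3. edges of rank $i$ inside $T$ whose ends have new labels $0$ through $i-1$.

The second kind was found above. The others are found by bucketing edges by $j(e)$ and testing each in $O(1)$ time. For the third kind, note that a vertex $u\in T$ has only zero labels so far exactly when $t(u)\ge\tau(u)$ or $u=s$, it was outer at the end of level $\tau(u)$, and Case 1 has not occurred since.

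At the end of the level, we keep a supplied edge only if it joins an outer node to an inner node. It then stays in the graphs $H'$ until its inner end becomes outer, at which point the search scans it again.

No edge is missed. Suppose an edge of $H'_i$ within $T\cup U_i$ has $j=j(e)<i$. Then it lies in $H'_j$, both ends are in $T$ after level $j$, and $d'_j(e)=0$. So it then joins an outer node to an inner node. If $\sigma_j=1$, no vertex joined $T$ at level $j$, so $\rho(e)=j$. Both ends then have zero labels before $j$ and are outer, a contradiction. Hence $\sigma_j=0$, and the edge was supplied and kept.

All levels together thus perform one Edmonds search on the old frozen nodes and $\{s\}$. Each edge is handled $O(1)$ times, so the search takes $O(m+n)$ time. ∎

**Lemma 11.** *Given $t$ and $\lambda$ for an optimal certificate, and a rank-maximal matching $M$, the freezing levels of Step 3 can be found in $O(m+n+r)$ time.*

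*Proof.* The singletons and blossoms form a forest under inclusion. Each member $B$ is an $i$-node for the levels $i$ in an interval $[\mathrm{first}(B),\mathrm{last}(B)]$, where singletons have $\mathrm{first}=0$. We compute the base and the leaving $M$-edge of every $B$ bottom-up.

We sweep $i=r,\dots,1$ and grow the set $\Gamma$ of Lemma 3(b). A vertex that is good, or hit, at some level remains so at all lower levels. Each level has a bucket of tasks, which we empty before moving on. Initially we schedule $\mathrm{admit}(x)$ at level $r$ for each free $x$, and $\mathrm{hit}(x)$ at level $t(x)-1$ for every $x$. Tasks at level $0$ are ignored. At level $i$ the tasks act as follows.

- $\mathrm{admit}(x)$: if $x\notin\Gamma$, add the whole $i$-node of $x$ to $\Gamma$. For each added vertex $u$ and each edge $e=uy$, schedule $\mathrm{hit}(y)$ at level $\min(i,\lambda(e)-1)$.
- $\mathrm{hit}(x)$: climb from $\{x\}$ up to and including its $i$-node, flagging each set, and stop early at a set already flagged. For each newly flagged $B$ with a leaving $M$-edge, schedule $\mathrm{admit}$ for the far end at level $\min(i,\mathrm{last}(B))$.

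Every admission is justified by (G1)–(G3) at the level where it runs.

Conversely, suppose bucket $i$ is empty and $x$ is hit at level $i$. Then $\mathrm{hit}(x)$ has run at some level $\ge i$. So the $i$-node $B$ of $x$ is flagged. Stopping early loses nothing, because the earlier climb went at least as high. Since $\mathrm{last}(B)\ge i$, the admission scheduled for $B$ has run. Thus $\Gamma$ satisfies the three rules, and it is the set of vertices good at level $i$.

Each set is flagged once. The current $\Gamma$ is always a union of $i$-nodes, so an admitted node consists entirely of new vertices, which pay for finding and traversing it. Each edge creates at most two tasks. The sweep therefore takes $O(m+n+r)$ time.

Let $g(v)\ge0$ be the last level at which $v$ is good. Suppose $B$ has base $x$ with partner $y$. Then $B$ is an $i$-node inside $R_i$ exactly when
$$\mathrm{first}(B)\le i\le\min(\mathrm{last}(B),g(x),g(y)),$$
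where $g(y)$ is omitted if $x$ is free. The largest such $i$ over all $B\ni v$ is the last level with $v\in R_i$. One top-down pass computes it for every $v$. ∎

## Appendix B: Capacities

*Proof of Corollary 1.* We use a sparse variant of Tutte's vertex gadget [15], for which we claim no novelty. A *$k$-superconcentrator* is an acyclic digraph with $k$ inputs and $k$ outputs, in which any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths. There are explicit ones of size $O(k)$ [6].

For each $v$, take a $\Delta(v)$-superconcentrator. Create a vertex $x^+$ for each of its vertices $x$. For each non-input $x$, also create $x^-$ and the edge $x^-x^+$. For each arc $xy$, create the edge $x^+y^-$. Keep only $b(v)$ of the input vertices. All these edges get a new best rank. Represent each original edge $uv$ by an edge between output vertices $x^+$ of the two gadgets, using each output at most once.

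A maximum matching of a gadget covers all vertices $x^-$, so it leaves exactly $b(v)$ vertices $x^+$ free. A rank-maximal matching is maximum inside every gadget, so its original edges form a $b$-matching.

Conversely, any set of at most $b(v)$ outputs can be freed by switching the edges $x^-x^+$ along disjoint paths from the inputs. So every $b$-matching extends to a matching that is maximum inside every gadget. Hence the original edges of a rank-maximal matching form a rank-maximal $b$-matching.

The new graph has size $O(D)$. An original edge update is one edge update in it, and a unit change of capacity adds or deletes one input vertex. Theorem 1 now gives the result. ∎
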